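\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Systemic events and the shape of optimal bailouts in the drift controlled supercooled Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bailout model of Cuchiero, Reisinger and Rigger, in which a central agent injects capital at a bounded rate into a mean-field banking system with default contagion of strength $\alpha$. We show that the shape of the subsidised region is governed by the systemic events, i.e.\ the jumps of the loss, that lie ahead. At almost every time at which an optimal strategy has a finite number $k$ of such events left, it pays the maximal rate on a union of equity intervals with at most $k$ gaps, and nothing elsewhere. This holds for every initial law, and more generally for all strategies that are efficient with respect to the paths of spending and losses. In this larger class, the bound is attained for every $k$. As a consequence, optimal strategies are threshold rules after time $2\alpha^2/\pi$, and from the outset if the initial law satisfies $\nu([0,x])\le x/\alpha$ for all $x\ge0$. In contrast, we give examples with an unavoidable systemic event in which threshold rules are more expensive than the optimum by an arbitrarily large factor.
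\end{abstract}

\section{Introduction}

This paper asks which banks a central agent should subsidise when defaults are contagious. We begin with the model and the question, then review earlier work and describe our results.

\subsection{Default contagion with capital injections}

Cuchiero, Reisinger and Rigger \cite{CRR} describe the equity of a representative bank in a large system by
\begin{equation}\label{eq:model}
X_t=X_{0-}+\int_0^t\beta_u\,du+B_t-\Lambda_t,\qquad \Lambda_t=\alpha L_t,\qquad L_t=\pp(\tau\le t),
\end{equation}
where $\tau=\inf\{t\ge0:X_t\le0\}$. Here $B$ is a Brownian motion, $X_{0-}$ has law $\nu$ on $[0,\infty)$, and $\alpha>0$ measures the strength of contagion. The central agent chooses the injection rate $\beta_t\in[0,b]$, with $b>0$ fixed, up to a horizon $T$. Solutions of \eqref{eq:model} need not be unique. As in \cite{CRR}, $\Lambda=\Lambda(\beta)$ always denotes the minimal one.

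For $\beta=0$, this is the probabilistic form of the supercooled Stefan problem \cite{DIRT,HLS,NS,DNS,CRS}. The loss can jump, so that a positive proportion of the banks defaults at once. We call a jump time of $\Lambda$ a \emph{systemic event}.

\subsection{The shape of the central agent's strategy}

With $C_T(\beta)=\E\int_0^T\beta_t\,dt$, the problems posed in \cite{CRR} are, for given $\delta,\gamma>0$,
\begin{align}
&\text{minimise } C_T(\beta)\quad\text{subject to}\quad L_{T-}(\beta)\le\delta,\label{eq:P1}\\
&\text{minimise } J(\beta)=C_T(\beta)+\gamma L_{T-}(\beta).\label{eq:P2}
\end{align}
That paper proves that \eqref{eq:P2} has a solution and relates it to a system of finitely many banks. The form of the solution is studied there by simulating a regularised model. The computed strategies pay roughly the full rate to banks below a time-dependent equity level and nothing to the others. We want to know whether this is true in the singular model \eqref{eq:model}, and what replaces it when it is not.

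\begin{definition}\label{def:gaps}
A strategy has \emph{at most $k$ gaps} at time $t$ if there are numbers $0\le c_0\le a_1\le c_1\le\dots\le a_k\le c_k\le\infty$ such that, almost surely,
\[
\beta_t=b\,\one\big\{\tau>t,\ X_t\in(0,c_0)\cup(a_1,c_1)\cup\dots\cup(a_k,c_k)\big\}.
\]
It has \emph{exactly $k$ gaps} if $k$ is the smallest such number. It is a \emph{threshold rule} on a time interval if it has no gaps at almost every time in that interval.
\end{definition}

A gap is thus a range of solvent banks that receive nothing although some healthier banks are subsidised.

\subsection{Relation to the literature}

\subsubsection*{Control of absorbed particle systems}

Threshold rules are the analogue of pushing the laggard. Tang and Tsai \cite{TT} proved this policy to be asymptotically optimal in Aldous' `Up the River' problem, which has no contagion. Bayraktar, Guo, Tang and Zhang \cite{BGTZ} add contagion and study the order of magnitude of the number of survivors.

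Hambly and Jettkant \cite{HJ1,HJ2} replace absorption by killing at an intensity, which excludes jumps of the loss. For that model they prove a maximum principle and illustrate the subsidised region numerically. Cardaliaguet, Jackson and Souganidis \cite{CJS} study mean field control with absorption, without the singular feedback in \eqref{eq:model}.

The closest structural result known to us is due to Guo and Yan \cite{GY}. Their planner has no external capital and instead distributes the default losses among the survivors. They show that a cutoff rule is optimal, using stochastic orders and a time discretisation. We are not aware of a result in the literature that determines the shape of the subsidised region in \eqref{eq:model}.

\subsubsection*{Blow-ups and sign changes}

For $\beta=0$, Ledger and S{\o}jmark show that there are no jumps if $\nu$ has a density with supremum less than $1/\alpha$ \cite{LS1}, and none after time $\alpha^2/(2\pi)$ in general \cite{LS2}. Mu\~noz \cite{Mu} proves, for physical solutions with an initial density, that jumps do not accumulate at positive times. Refining an argument from \cite{DNS}, he follows sign changes backwards in time along curves. We use curves of the same kind.

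Several other tools are borrowed. Integrated densities are classical in the study of supercooling, see \cite{FPHO}. Our determinant argument is that of Karlin and McGregor \cite{KM}, combined with the construction of functions with prescribed zeros in a Chebyshev system \cite{KS}. Approximations that alternate diffusion and removal of mass are developed in \cite{CDGP}.

\subsection{Contributions and findings}

We work with \emph{efficient} strategies, whose cost cannot be lowered without raising either the spending rate or the loss at some time (Definition \ref{def:eff}). All solutions of \eqref{eq:P1} and \eqref{eq:P2} are efficient. Our results are the following.
\begin{itemize}
\item At almost every time with $k<\infty$ systemic events ahead, an efficient strategy has at most $k$ gaps (Theorem \ref{thm:main}). Nothing is assumed about $\nu$, $\alpha$, $b$, or the regularity of $\Lambda$ between its jumps.
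\item Efficient strategies are threshold rules after their last systemic event. They are always threshold rules after time $2\alpha^2/\pi$, and on all of $(0,T)$ if $\nu([0,x])\le x/\alpha$ for all $x\ge0$ (Theorem \ref{thm:threshold}). This covers two of the three values of $\alpha$ simulated in \cite{CRR}.
\item For every $k$ there are data and an efficient strategy for which the bound is attained (Theorem \ref{thm:sharp}). For suitable two-point initial laws and large $\alpha$, threshold rules are strictly suboptimal in \eqref{eq:P1} and \eqref{eq:P2}, in the first case by an unbounded factor (Theorem \ref{thm:fail}).
\end{itemize}
We do not prove that optimal strategies have finitely many systemic events for all data. Theorem \ref{thm:main} says nothing about times that are followed by infinitely many.

The mechanism is as follows. While $\Lambda$ is continuous, banks default with zero equity, so no injected capital leaves the system and it pays to move subsidies towards weaker banks. In a jump, banks default with negative equity, and any extra capital they hold is lost. Each jump therefore imposes two linear conditions on a reallocation of subsidies. With $k+1$ gaps there is enough freedom to meet these conditions and still save money, and total positivity shows that the reallocation has admissible signs. The main technical task is to realise it in the nonlinear system without differentiating $\beta\mapsto\Lambda(\beta)$.

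\section{The structure of efficient strategies}

In this section, we prove the bound on the number of gaps and deduce when threshold rules are optimal.

\subsection{The model setup}

A \emph{strategy} is a progressively measurable $[0,b]$-valued process on some filtered probability space carrying $X_{0-}$ and $B$. Put $Z=X+\Lambda$, so that $\tau=\inf\{t:Z_t\le\Lambda_t\}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use the following known facts. Standard parabolic tools are listed in Section \ref{app:tools}.

\begin{enumerate}[(F1)]
\item Let $\bar\Lambda\ge0$ be c\`adl\`ag and non-decreasing, with $\alpha\pp(Z_u\le\bar\Lambda_u\text{ for some }u\le t)\le\bar\Lambda_t$ for all $t<T'$. Then $\Lambda\le\bar\Lambda$ on $[0,T')$. Indeed, $\Lambda$ is the limit of the iterates, started from $0$, of the monotone map on the left-hand side \cite[Theorem 2.1]{CRR}.
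\item Every sequence of strategies $\beta^n$ has a subsequence along which $(Z^n,\beta^n)$ converges in law to $(Z,\beta)$ for some strategy $\beta$, and $\Lambda_{t-}(\beta)\le\liminf_n\Lambda_{t-}(\beta^n)$ for $t\le T$. The topologies are the uniform one and the weak $L^2$ one \cite[proofs of Theorems 2.2 and 2.4]{CRR}.
\item If $|a|\le b$ is progressively measurable, then $x+\int_0^ta_u\,du+B_t$ has a density that is bounded at $y$ by
\[
t^{-1/2}\varphi\big((|y-x|-bt)/\sqrt t\big)+b\,\Phi\big((bt-|y-x|)/\sqrt t\big).
\]
This is \cite{QZ} for Markovian drifts, and \cite{Gy} reduces the general case to that one.
\end{enumerate}

\begin{definition}\label{def:eff}
A strategy $\beta'$ \emph{dominates} $\beta$ if $\E\beta'_t\le\E\beta_t$ for almost all $t<T$ and $\Lambda_t(\beta')\le\Lambda_t(\beta)$ for all $t<T$. We call $\beta$ \emph{efficient} if no dominating strategy has a strictly smaller cost $C_T$.
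\end{definition}

Solutions of \eqref{eq:P1} and \eqref{eq:P2} are efficient. This remains true if one adds discounting, increasing running penalties on the loss, or caps on the aggregate rate $\E\beta_t$. Every strategy is dominated by an efficient one, because by (F2) the cost attains its minimum among the dominating strategies. An efficient strategy spends nothing after default, because $\beta_t\one_{\{\tau>t\}}$ dominates $\beta$ by (F1).

\begin{theorem}\label{thm:main}
Let $\beta$ be efficient and let $k(s)$ be the number of its systemic events in $(s,T)$. For almost every $s\in(0,T)$ with $k(s)<\infty$, the strategy $\beta$ has at most $k(s)$ gaps at time $s$.
\end{theorem}

If $L_0=1$, then $\Lambda$ is constant and efficient strategies vanish. We therefore fix a strategy with $L_0<1$. Let $\cD=\{(t,y):y>\Lambda_t\}$, and let $p(t,\cdot)$ be the density of $Z_t$ on $\{\tau>t\}$. By (F3), $p\le(2\pi t)^{-1/2}+b$. By Girsanov's theorem, $p(t,\cdot)>0$ almost everywhere on $(\Lambda_t,\infty)$. Set
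\begin{gather*}
\hat\beta(t,y)=\E[\beta_t\mid Z_t=y,\ \tau>t]\,\one_{\cD}(t,y),\qquad M(t,y)=\int_{-\infty}^y(\hat\beta p)(t,x)\,dx,\\
F(t,y)=\pp(\tau\le t\text{ or }Z_t\le y),\qquad q=\Big(\frac y\alpha-F\Big)\one_{\cD},\qquad w(t,y)=\int_{-\infty}^yq(t,x)\,dx .
\end{gather*}
Since $F(t,\Lambda_t)=\Lambda_t/\alpha$, the function $q(t,\cdot)$ is Lipschitz on $\R$ for $t>0$. For $y>\Lambda_{t-}$ we have $q(t-,y)=y/\alpha-\pp(\tau<t\text{ or }Z_t\le y)$, and this equals $q(t,y)$ if $y\ge\Lambda_t$.

For a Borel function $a$ with values in $[0,b]$, the \emph{backward diffusion} from $(t,y)$ with coefficient $a$ solves
\[
Y_{t-r}=y-\int_0^ra(t-r',Y_{t-r'})\,dr'+W_r,
\]
where $W$ is a Brownian motion. It is killed when it reaches $\Lambda$, and we put
\[
\cP^a_{s,t}f(y)=\E\big[f(Y_s);\ Y_u>\Lambda_u\text{ for all }u\in[s,t)\big],\qquad y>\Lambda_{t-}.
\]
We abbreviate $\cP=\cP^{\hat\beta}$.

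\begin{lemma}\label{lem:q}
\begin{enumerate}[(a)]
\item For $0\le s<t\le T$ and $y>\Lambda_{t-}$, we have $q(t-,y)\ge\cP^0_{s,t}[q(s,\cdot)](y)$. Equality holds if $\beta=0$ on $(s,t)$.
\item If $t\in(0,T)$ is a systemic event, then $q(t-,\Lambda_t)=0$ and $q(t-,\cdot)\le0$ on $(\Lambda_{t-},\Lambda_t)$.
\item If $s>0$ and $\Lambda$ is continuous on $[s,s')$, then on $(s,s')\times\R$
\begin{equation}\label{eq:w}
\partial_tw=M-\tfrac12p,\qquad\partial_{yy}w=\tfrac1\alpha\one_{\cD}-p.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It\^o's formula, applied to test functions that vanish near and below $\Lambda$, gives $\partial_tq-\frac12\partial_{yy}q=\hat\beta p\ge0$ in $\cD$. Moreover, $q$ is continuous in $\cD$ and $|q(u,y)|\le C(y-\Lambda_u)$ there for $u\ge s>0$. By right-continuity of $\Lambda$, $q(u,Y_u)$ therefore tends to $0$ as $Y$ is killed. The It\^o--Krylov formula gives the claim for $s>0$. For $s=0$, use dominated convergence, noting that $Y_0$ is almost surely neither $\Lambda_0$ nor an atom of $\nu$.

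(b) The first claim is $q(t,\Lambda_t)=0$. Suppose that $q(t-,y)>0$ for some $y\in(\Lambda_{t-},\Lambda_t)$. For small $r>0$ we then have $\alpha\pp(\tau<t\text{ or }\min_{[t,t+r]}Z\le y)<y$. So (F1) applies to the function equal to $\Lambda$ on $[0,t)$ and to $y$ on $[t,t+r)$. It gives $\Lambda_t\le y$, a contradiction.

(c) The second identity holds by definition. Put $\mu_t=p(t,\cdot)+\alpha^{-1}\one_{(-\infty,\Lambda_t]}$. On $\{s<\tau<s'\}$ we have $Z_\tau=\Lambda_\tau$. Hence, for a test function $f$,
\[
\E[f(Z_\tau);s<\tau\le t]=\int_s^tf(\Lambda_u)\,dL_u=\frac1\alpha\int_{\Lambda_s}^{\Lambda_t}f(y)\,dy.
\]
Thus $\int(\mu_t-\mu_s)f\,dy=\E[f(Z_{t\wedge\tau})-f(Z_s);\tau>s]$, and It\^o's formula gives $\partial_t\mu=\frac12\partial_{yy}p-\partial_y(\hat\beta p)$. Now integrate twice in $y$, using $\partial_{yy}w=1/\alpha-\mu$.
\end{proof}

\subsection{A reallocation in the linearised problem}

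Fix $s\in(0,T)$. For $t\in(s,T]$, let
\[
\Sigma_t=\bigcup_{s<u<t}\big(\{u\}\times(\Lambda_{u-},\Lambda_u]\big)\ \cup\ \big(\{t\}\times(\Lambda_{t-},\infty)\big),
\]
ordered first by time and then by position.

\begin{lemma}\label{lem:KM}
Let $e_1,\dots,e_n$ be continuous functions of at most linear growth. Suppose that $\det[e_i(y_m)]\ge0$ whenever $\Lambda_s<y_1<\dots<y_n$, with strict inequality somewhere. Put $\psi_i(u,y)=\cP_{s,u}e_i(y)$.
\begin{enumerate}[(a)]
\item If $\xi_1<\dots<\xi_n$ in $\Sigma_t$, then $\det[\psi_i(\xi_m)]>0$.
\item If $\psi=\sum_i\kappa_i\psi_i$ satisfies $(-1)^m\psi(\xi_m)\ge0$ at points $\xi_1<\dots<\xi_{n+1}$ of $\Sigma_t$, then all $\kappa_i$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start independent backward diffusions $Y^m$ at the points $\xi_m$. By multilinearity,
\[
\det[\psi_i(\xi_m)]=\E\big[\det[e_i(Y_s^m)];\text{ no path is killed}\big].
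\]
At the first meeting of two living paths, the conditional expectation is a determinant with two equal columns. So only non-intersecting paths contribute.

A path that starts in $\{u\}\times(\Lambda_{u-},\Lambda_u]$ starts below every living path that comes from a later time. Non-intersecting paths therefore end in the order $Y^1_s<\dots<Y^n_s$, and their contribution is non-negative. Any prescribed ordered endpoints can be reached by disjoint continuous curves above $\Lambda$. By the support theorem and Girsanov's theorem, the expectation is positive.

(b) The determinant with rows $\psi,\psi_1,\dots,\psi_n$ at the $n+1$ points vanishes. Expanding it along the first row and using (a), we get $\psi(\xi_m)=0$ for all $m$. Then (a) gives $\kappa=0$.
\end{proof}

Suppose now that the systemic events in $(s,T)$ are $t_1<\dots<t_k$, and put $t_0=s$, $t_{k+1}=T$ and $n=2k+2$. Given $f_0$, define
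\begin{equation}\label{eq:reset}
f_j(y)=\cP_{t_{j-1},t_j}f_{j-1}(y)-\cP_{t_{j-1},t_j}f_{j-1}(\Lambda_{t_j}),\qquad y\ge\Lambda_{t_j},\quad1\le j\le k.
\end{equation}
This recursion will describe a small perturbation of $w$. The subtracted constant is the extra capital held by the banks that default at $t_j$.

\begin{lemma}\label{lem:linear}
Let $I_1<\dots<I_n$ be disjoint compact intervals in $(\Lambda_s,\infty)$. Let $\rho_i\ge0$ be bounded and supported in $I_i$, with positive integral, and put $R_i(y)=\int_{-\infty}^y\rho_i$. Then there are $\kappa_i\in(0,1]$ and continuous curves $\Gamma_j:[t_j,t_{j+1}]\to\R$, $0\le j\le k$, with $\inf_{[t_j,t_{j+1})}(\Gamma_j-\Lambda)>0$, such that $f_0=\sum_i(-1)^{i-1}\kappa_iR_i$ has the following properties.
\begin{enumerate}[(a)]
\item $f_0(\infty)<0$ and $\Gamma_0(s)<\max I_2$.
\item $\inf_{t\in[t_j,t_{j+1}]}\cP_{t_j,t}f_j(\Gamma_j(t))>0$ for $0\le j\le k$.
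\item $f_j'(\Lambda_{t_j})>0$ and $f_j>0$ on $(\Lambda_{t_j},\Gamma_j(t_j)]$ for $1\le j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Step 1}: We prescribe the zeros. For increasing tuples, $\det[\one_{\{x_i\le y_m\}}]$ equals $1$ if $x_1\le y_1<x_2\le\dots<x_n\le y_n$, and $0$ otherwise. Integrating against $\prod_i\rho_i(x_i)$ shows that Lemma \ref{lem:KM} applies to $(R_i)$ and to each subfamily.

For $1\le j\le k$, choose $\xi_{2j-1}\in\{t_j\}\times(\Lambda_{t_j-},\Lambda_{t_j})$ and put $\xi_{2j}=(t_j,\Lambda_{t_j})$. Choose also $\xi_{n-1}\in\{T\}\times(\Lambda_{T-},\infty)$. With $\psi_i(u,y)=\cP_{s,u}R_i(y)$, define
\[
\psi(\xi)=\det\big[\psi_i(\xi),\psi_i(\xi_1),\dots,\psi_i(\xi_{n-1})\big]_{1\le i\le n}=\sum_i(-1)^{i-1}\kappa_i\psi_i(\xi).
\]
By Lemma \ref{lem:KM}(a), all $\kappa_i$ are positive. On $\Sigma_T$, the function $\psi$ is positive before $\xi_1$ and changes sign at each $\xi_m$. Choose $\zeta_1<\xi_1<\zeta_2<\dots<\xi_{n-1}<\zeta_n$ in $\Sigma_T$, so that $(-1)^{m-1}\psi(\zeta_m)>0$. The points $\zeta_{2j-1}$ and $\zeta_{2j}$ lie at time $t_j$.

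\underline{Step 2}: We construct the curves. Start the backward diffusion at $\zeta_m$ and stop it when it is killed, when $\psi$ vanishes, or at time $s$. By optional stopping, with positive probability it reaches time $s$ alive without $\psi$ having vanished. Any such path is a continuous curve $\chi_m$ above $\Lambda$ on which $(-1)^{m-1}\psi>0$. Consecutive curves cannot meet, so $\chi_m<\chi_{m+1}$ wherever both are defined. Let $\Gamma_j$ be the restriction of $\chi_{2j+1}$ to $[t_j,t_{j+1}]$. Since $\psi(\xi_{2j})=0$, nothing is subtracted in \eqref{eq:reset}. Hence $\cP_{t_j,t}f_j=\psi(t,\cdot)$, and (b) holds.

The function $f_0$ vanishes at $\Lambda_s$ and alternates in sign at the points $\chi_m(s)$. So there are $x_1<\chi_1(s)<x_2<\dots<x_n<\chi_n(s)$ with $x_m$ in an odd-numbered interval for odd $m$ and in an even-numbered one for even $m$. This forces $x_m\in I_m$. Therefore $\chi_1(s)<\max I_2$ and $f_0(\infty)\le f_0(\chi_n(s))<0$, which is (a).

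Next, $f_j\ge0$ on $[\Lambda_{t_j},\Gamma_j(t_j)]$ for $j\ge1$. Indeed, if $f_j(y)<0$ there, then $\psi$ alternates weakly in sign at the $n+2$ ordered points
\[
\zeta_1,\dots,\zeta_{2j},\ \xi_{2j},\ (t_j,y),\ (t_j,\chi_{2j+1}(t_j)),\dots,(t_j,\chi_n(t_j))
\]
of $\Sigma_{t_j}$. This contradicts Lemma \ref{lem:KM}(b). In particular, $f_j'(\Lambda_{t_j})\ge0$.

\underline{Step 3}: We make the last inequalities strict. Let $f\ge0$ be bounded, continuous, non-decreasing and non-constant on $[\Lambda_u,\infty)$, and let $t>u$. By coupling, $\cP_{u,t}f$ is non-decreasing. It is everywhere smaller than its limit $\sup f$ at infinity. By Harnack's inequality, its derivative is therefore strictly positive. Hence the recursion \eqref{eq:reset} started from $R_1$ produces functions with strictly positive derivatives.

Increasing $\kappa_1$ slightly thus gives (c) and preserves (a) and (b). Finally, divide all $\kappa_i$ by their maximum.
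\end{proof}

\subsection{The bound on the number of gaps}

The next result carries this reallocation over to the nonlinear system.

\begin{proposition}\label{prop:improve}
Let $s\in(0,T)$ be a Lebesgue point of $t\mapsto(p(t,\cdot),\hat\beta p(t,\cdot))\in L^1(\R)^2$ with $k=k(s)<\infty$. Suppose there are disjoint compact intervals $I_1<\dots<I_{2k+2}$ in $(\Lambda_s,\infty)$ such that $I_i\cap\{\hat\beta(s,\cdot)<b\}$ for odd $i$, and $I_i\cap\{\hat\beta(s,\cdot)>0\}$ for even $i$, have positive measure. Then $\beta$ is not efficient.
\end{proposition}

\begin{proof}
See Section \ref{app:improve} in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Almost every $s$ is a Lebesgue point as above and satisfies $\beta_s=0$ on $\{\tau\le s\}$. Fix such an $s$ with $k=k(s)<\infty$. The set $\{0<\hat\beta(s,\cdot)<b\}$ is null, since otherwise small intervals around $2k+2$ of its density points would contradict Proposition \ref{prop:improve}.

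Let $A$ and $A'$ be the sets of density points of $\{\hat\beta(s,\cdot)=b\}$ and $\{\hat\beta(s,\cdot)=0\}$ in $(\Lambda_s,\infty)$. For the same reason, no increasing sequence of $2k+2$ points alternates between $A'$ and $A$, starting in $A'$. So the ordered set $A\cup A'$ splits into finitely many alternating blocks, and at most $k$ blocks of $A$ are preceded by a block of $A'$. Up to a null set, $A-\Lambda_s$ has the form required in Definition \ref{def:gaps}.

Finally, $\beta_s\in[0,b]$ and its conditional expectation takes only the values $0$ and $b$. Hence $\beta_s=\hat\beta(s,Z_s)$ almost surely on $\{\tau>s\}$.
\end{proof}

\subsection{Optimality of threshold rules}

\begin{theorem}\label{thm:threshold}
Let $0\le s<T$. An efficient strategy without systemic events in $(s,T)$ is a threshold rule on $(s,T)$. Moreover, no strategy has a systemic event in $(s,T)$ if either
\begin{enumerate}[(a)]
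\item $s=0$ and $\nu([0,x])\le x/\alpha$ for all $x\ge0$, or
\item $s=2\alpha^2/\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{thm:main} with $k=0$. For the second, it suffices to find $s'\le s$ with $q(s',\cdot)\ge0$. Indeed, $q(s',y)>0$ for $y>\alpha$, so Lemma \ref{lem:q}(a) then gives $q(t-,\cdot)>0$ for all $t>s'$, and Lemma \ref{lem:q}(b) excludes jumps. In case (a), take $s'=0$.

In case (b), let $\bar q(t,y)=y/\alpha+1-2\Phi(y/\sqrt t)$. This function solves the heat equation, is strictly convex in $y\ge0$, and vanishes at $y=0$. Its slope there is zero at time $2\alpha^2/\pi$. Put $s'=\inf\{t>0:\bar q(t,\Lambda_t)>0\}$. Since $\Lambda_0<\alpha$ and $\Lambda_t>0$ for $t>0$, we have $0<s'\le2\alpha^2/\pi$.

Before time $s'$ we have $\bar q\le0$ on the graph of $\Lambda$, and $\bar q(0,y)=y/\alpha-1\le q(0,y)$. Optional stopping and Lemma \ref{lem:q}(a) give, for $y>\Lambda_{s'}$,
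\[
q(s',y)\ge\cP^0_{0,s'}[\bar q(0,\cdot)](y)\ge\bar q(s',y)\ge0.
\]
The last inequality follows from convexity, because $\bar q(s',\Lambda_{s'})\ge0$ by right-continuity.
\end{proof}

The simulations in \cite{CRR} use $\nu([0,x])=1-(1+3x)e^{-3x}$ and $\alpha\in\{0.5,1,1.5\}$. Here $\nu([0,x])\le x$, because $\log(1+3x)-\log(1-x)-3x$ is non-decreasing on $[0,1)$. For $\alpha=0.5$ and $\alpha=1$, every optimal strategy is therefore a threshold rule, whatever the values of $b$, $T$, $\gamma$ and $\delta$.

\section{Sharpness of the bound and failure of threshold rules}

In this section, we show that gaps do occur. The parameters $b,T>0$ are arbitrary.

\begin{theorem}\label{thm:sharp}
For every $k\ge1$ there are $\alpha$, $\nu$ and an efficient strategy that has exactly $k$ systemic events in $(0,T)$ and exactly $k$ gaps on a set of times of positive measure.
\end{theorem}

\begin{theorem}\label{thm:fail}
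There are two-point initial laws $\nu_\alpha$ with the following properties.
\begin{enumerate}[(a)]
\item The optimal cost in \eqref{eq:P1} with $\delta=3/4$ tends to $0$ as $\alpha\to\infty$. For large $\alpha$, every feasible threshold rule on $(0,T)$ costs at least $bT/64$.
\item For each fixed $\gamma>0$, the infimum of $J$ over threshold rules on $(0,T)$ exceeds $\min J$ by at least $\min(bT/64,\gamma/2)-o(1)$ as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{A system of clusters}

The examples consist of $k+1$ clusters of banks. The collapse of a cluster can be delayed cheaply by subsidising its lower tail. The bulk of one cluster lies below the tail of the next.

Fix $k\ge1$, put $T_j=(j+1)T/(k+1)$, and let $S\in\{T_0/2,T\}$. We consider strategies that vanish after time $S$. Set
\begin{gather*}
\lambda=\sqrt{2\log\alpha},\qquad\eta=\frac{bT_0}{32k},\qquad s_0=\frac{3T_0}4,\qquad g_j=\frac{\alpha j}{k+1},\\
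x_j=g_j+\lambda\sqrt{T_j}-b(S\wedge T_j)+\eta,\qquad\nu_\alpha=\frac1{k+1}\sum_{j=0}^k\delta_{x_j},\qquad N_j=[g_j+\lambda^2,\,g_{j+1}-\eta].
\end{gather*}
Write $\pp_j$ for the law given $X_{0-}=x_j$. Asymptotic statements refer to $\alpha\to\infty$ and are uniform over strategies. Note that $\Phi(-\lambda)=o(1/\alpha)$.

\begin{lemma}\label{lem:clusters}
For large $\alpha$, the following statements hold.
\begin{enumerate}[(a)]
\item Some strategy of cost $o(1)$ has $\Lambda_{T_j-}\le g_j+\eta$ for $0\le j\le k$.
\item Every strategy has $L_{s_0}=o(1/\alpha)$. For $0\le j\le k$ and $t\le T$, it also has $\Lambda_{T_j-}\ge g_j-\eta$ and $\Lambda_{t-}\notin N_j$.
\item If a strategy costs less than $bT/(16(k+1)^2)$ and has at most $k-1$ gaps at almost all $t\in[T_0/4,T_0/2]$, then $\Lambda_{T_j-}\ge g_{j+1}-\eta$ for some $1\le j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The strategy $\beta_t=b\one\{B_t\le-\sqrt\lambda,\ t\le S\}$ costs $o(1)$. Let $r=\eta/(4b)$. If a bank started at $x_j$ reaches $g_j+\eta/2$ at a time $t\le T_j$, then $B_t\le-\lambda\sqrt{T_j}+bT$, and one of three cases occurs.
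\begin{itemize}
\item We have $t\le T_j-r$.
\item We have $B_u>-\sqrt\lambda$ for some $u\in[r,t]$. Then $B$ falls by at least $(1-o(1))\lambda\sqrt{T_j}$ within $[r,T_j]$.
\item Otherwise, $\int_0^t\beta_u\,du\ge b(S\wedge T_j-2r)$, and so $B_t\le-\lambda\sqrt{T_j}$.
\end{itemize}
Each case has probability $o(1/\alpha)$, by the reflection principle and, in the second case, L\'evy's theorem on the drawdown. Hence (F1) applies to $\bar\Lambda=g_j+\eta/2$ on $[T_{j-1},T_j)$.

(b) The probability that $x_0+B$ reaches $\eta$ before time $7T_0/8$ is $o(1/\alpha)$. So (F1) applies to $\bar\Lambda=\eta$ on $[0,7T_0/8)$, and $L_{s_0}=o(1/\alpha)$.

Put $\Psi_t(y)=\alpha\pp(Z_t\le y)$. Since $Z_t<\Lambda_{t-}$ implies $\tau<t$, we have $\Psi_t(\Lambda_{t-})\le\Lambda_{t-}$. Gaussian tail bounds give
\begin{equation}\label{eq:void}
\Psi_t(y)\ge g_{i+1}-o(1)>y,\qquad y\in N_i,
\end{equation}
so $\Lambda_{t-}\notin N_i$. If in addition
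\begin{equation}\label{eq:trigger}
\pp_i(Z_t\le g_i-\eta)\ge\lambda^3/\alpha,
\end{equation}
then $\Psi_t(y)\ge g_i-o(1)+\lambda^3/(k+1)>y$ on $[g_i-\eta,g_i+\lambda^2]$ as well. For $t=T_j$ and $i<j$, the probability in \eqref{eq:trigger} is at least $\alpha^{-T_i/T_j+o(1)}$, so \eqref{eq:trigger} holds. Thus $\Lambda_{T_j-}\ge g_j-\eta$.

(c) By the proof of (b), it suffices to show \eqref{eq:trigger} with $i=j$ and $t=T_j$ for some $j\ge1$. Let $U_j=[x_j-\sqrt\lambda,x_j+\sqrt\lambda]$ and $V_j(t)=U_j-\lambda t/\sqrt{T_j}$. For $t\in[T_0/4,T_0/2]$,
\[
\Lambda_t<U_0<V_1(t)<U_1<\dots<U_{k-1}<V_k(t).
\]
With at most $k-1$ gaps, either $\hat\beta(t,\cdot)=b$ a.e.\ on some $U_j$, or $\hat\beta(t,\cdot)=0$ a.e.\ on some $V_j(t)$ with $j\ge1$. In the first case $\E\beta_t\ge b/(2(k+1))$. By the cost bound, this occurs on a set of times of measure less than $T_0/8$. So, for some $j\ge1$, the interval $V_j(t)$ is unsubsidised on a set of times of measure at least $T_0/(8k)=4\eta/b$.

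Let $\theta=\lambda/\sqrt{T_j}$ and $W_t=B_t+\theta t$. Then $W$ is a Brownian motion on $[0,T_j]$ under the measure $\mathbb Q$ given by $d\pp_j/d\mathbb Q=\alpha^{-1}\exp(\theta W_{T_j})$. Consider the event
\[
\big\{\eta\le W_{T_j}\le2\eta,\ \max\nolimits_{[0,T_j]}|W|\le\sqrt\lambda/2\big\},
\]
whose $\mathbb Q$-probability is bounded below by some $c>0$. On it, $Z_t\in V_j(t)$ for all $t\le T_j$. Hence $\int_0^{T_j}\beta_t\,dt\le b(S\wedge T_j)-4\eta$ and $Z_{T_j}\le g_j-\eta$. Its $\pp_j$-probability is at least $ce^{\theta\eta}/\alpha\ge\lambda^3/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Take $k=1$ and $S=T$. By Lemma \ref{lem:clusters}, some strategy of cost $o(1)$ has $L_{T-}\le\frac12+o(1)$, every strategy has $L_{T-}\ge\frac12-o(1)$, and every threshold rule of cost less than $bT/64$ has $L_{T-}\ge1-o(1)$. Both claims follow.
\end{proof}

\subsection{Counting the systemic events}

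\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $S=T_0/2$ and $\alpha$ large. Let $\beta$ be an efficient strategy that dominates the one in Lemma \ref{lem:clusters}(a). It vanishes after $S$, costs $o(1)$, and has $|\Lambda_{T_j-}-g_j|\le\eta$. Since $\Lambda_{t-}$ avoids $N_{j-1}$, there is a systemic event in $[T_{j-1},T_j)$ for each $1\le j\le k$. We show that there are at most $k$ in total. Theorem \ref{thm:main} and Lemma \ref{lem:clusters}(c) then give the claim.

\underline{Step 1}: The function $q(s_0,\cdot)$ has at most $2k+2$ zeros in $(\Lambda_{s_0},\infty)$. It is smooth there because $s_0>S$, and it is negative on each $N_j$ by \eqref{eq:void}. Fix $c>0$ with $\sqrt{T_0}-c>\sqrt{s_0}$. By (F3), the density of $Z_t$ is $o(1/\alpha)$, uniformly in $t\le s_0$, on the intervals
\begin{equation}\label{eq:thin}
[g_j-\eta,g_j+c\lambda]\quad(0\le j\le k)\qquad\text{and}\qquad[g_{k+1}-\eta,\infty).
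\end{equation}
So $q(s_0,\cdot)$ is strictly increasing on each of them, above $\Lambda_{s_0}$. The first one contains no zero above $\Lambda_{s_0}$, and the others contain at most $k+1$ zeros together.

It remains to show that $\partial_yq(s_0,y)<0$ at any zero $y\in[g_j+c\lambda,g_j+\lambda^2]$, since then each of these $k+1$ intervals contains at most one zero. As $L_{s_0}=o(1/\alpha)$, such a zero satisfies
\[
\frac\alpha{k+1}\,\pp_j(Z_{s_0}\le y)=y-g_j+o(1)\in[c\lambda/2,\,2\lambda^2].
\]
The upper bound forces $x_j-y\ge(1-o(1))\lambda\sqrt{s_0}$, and so $\pp_j(Z_S\le y)=o(1/\alpha)$. Condition on $Z_S$ and use $\varphi\ge\Phi/2$ on $(-\infty,0]$. The density of $Z_{s_0}$ under $\pp_j$ at $y$ is then at least
\[
\frac{\pp_j(Z_{s_0}\le y)-\pp_j(Z_S\le y)}{2\sqrt{s_0-S}}\ge\frac{c'\lambda}\alpha
\]
for some $c'>0$. By (F3) applied from time $\tau$, defaulted banks contribute at most $CL_{s_0}=o(1/\alpha)$ to this density. Hence $p(s_0,y)>1/\alpha$, as required.

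\underline{Step 2}: We count the jumps. A jump at $t$ requires $\pp(\Lambda_{t-}\le Z_t\le\Lambda_t)\ge(\Lambda_t-\Lambda_{t-})/\alpha$. The density bound on \eqref{eq:thin} therefore excludes jumps in $(0,s_0]$.

By Step 1, $q(s_0,\cdot)=\sum_{i=1}^n\pm e_i$ with $n\le2k+3$, where the $e_i\ge0$ are non-zero and supported on consecutive intervals. They satisfy the hypothesis of Lemma \ref{lem:KM} with $s=s_0$. By Lemma \ref{lem:q}(a), $q(t-,\cdot)=\cP_{s_0,t}[q(s_0,\cdot)]$ for $t>s_0$.

Suppose there were $k+1$ jumps in $(s_0,T)$. By Lemma \ref{lem:q}(b), each provides a point of $\Sigma_T$ where this function is non-positive, followed by one where it vanishes. Moreover, $q(T-,\alpha-\eta)<0<q(T-,2\alpha)$. These are $2k+4\ge n+1$ points of weak alternation, which contradicts Lemma \ref{lem:KM}(b).
\end{proof}

\appendix

\section{Proofs}

\subsection{Standard tools}\label{app:tools}

SDEs with additive noise and bounded Borel drift have unique strong solutions \cite{Ve}. The It\^o--Krylov formula applies to them for functions in $W^{2,1}_{r,\mathrm{loc}}$, $r\ge2$ \cite{Kr}.

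By interior $W^{2,1}_r$ estimates \cite[Chapter VII]{Li}, a bounded solution of $\partial_t\psi=\frac12\partial_{yy}\psi-a\,\partial_y\psi$ on a rectangle is locally H\"older continuous together with $\partial_y\psi$, up to the final time. The bounds depend on $a$ and $\psi$ only through their supremum norms. By the strong Markov property, $\psi(u,y)=\cP^a_{s,u}f(y)$ solves this equation on $(s,t]\times(\Lambda_{t-},\infty)$. Its derivative $d=\partial_y\psi$ is a weak solution of $\partial_td=\frac12\partial_{yy}d-\partial_y(ad)$, and satisfies the parabolic Harnack inequality if it is non-negative \cite{AS}.

\subsection{Subsidies that depend on the rank}

\begin{lemma}\label{lem:rank}
Let $H(t,r)$ be bounded and Borel, and non-decreasing and $b$-Lipschitz in $r$. Let an event $O$ and a random variable $Z^*_u$ with bounded density be known at time $u$. Then there is a Borel function $a$ with values in $[0,b]$ such that, for $dZ^*_t=a(t,Z^*_t)\one_O\,dt+dB_t$ on $[u,T]$, the function $F^*(t,y)=\pp(O^c\cup\{Z^*_t\le y\})$ satisfies
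\[
a\,\partial_yF^*=\partial_y[H(t,F^*)]\quad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
Let $(Q_t)$ be the Brownian semigroup, so that $\|\partial_yQ_tf\|_\infty\le t^{-1/2}\|f\|_\infty$. Picard iteration gives a unique bounded solution of
\[
\bar F(t,\cdot)=Q_{t-u}F^*(u,\cdot)-\int_u^t\partial_yQ_{t-v}[H(v,\bar F(v,\cdot))]\,dv.
\]
Comparison with its translates and the singular Gronwall lemma show that $\bar F$ is Lipschitz in $y$. Hence $\partial_y[H(t,\bar F)]=a\,\partial_y\bar F$ for a Borel function $a$ with values in $[0,b]$. With this $a$, both $\partial_y\bar F$ and $\partial_yF^*$ are bounded mild solutions of $\partial_t\rho=\frac12\partial_{yy}\rho-\partial_y(a\rho)$ with the same initial value. They agree by Gronwall's lemma. Duhamel's formula for $F^*$ then gives $F^*=\bar F$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:improve}}\label{app:improve}

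We use a perturbation size $\eps$ and a mesh size $h\le\eps^5$. Constants $C$ depend on neither. The symbols $o(1)$ and $o(\eps)$ refer to $\eps\to0$ and are uniform in $h$ and in the grid index. By (F3), all densities on $[s,T]$ are bounded by $C_0=(2\pi s)^{-1/2}+b$.

\medskip
\underline{Step 1}: We perturb the spending as a function of the rank. Put $\rho_i(t,\cdot)=\one_{I_i}(b-\hat\beta)p$ for odd $i$ and $\rho_i(t,\cdot)=\one_{I_i}\hat\beta p$ for even $i$. Apply Lemma \ref{lem:linear} to the functions $\rho_i(s,\cdot)$ to obtain $\kappa_i$, $f_j$ and $\Gamma_j$. Since $s$ is a Lebesgue point, there is a Borel set $\cT\subset[s,s+2\eps]$ of measure $\eps$ on which $\|\rho_i(t,\cdot)-\rho_i(s,\cdot)\|_{L^1}=o(1)$ uniformly. Define
\[
G(t,y)=\one_{\cT}(t)\sum_i(-1)^{i-1}\kappa_i\int_{-\infty}^y\rho_i(t,x)\,dx.
\]
Then $G(t,\cdot)=f_0+o(1)$ uniformly for $t\in\cT$. For small $\eps$ and $t\in\cT$, it follows that
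\begin{equation}\label{eq:G}
G(t,\infty)<0\qquad\text{and}\qquad G(t,y)\ge0\quad\text{for }y\le\Gamma_0(t).
\end{equation}
For the second claim, note that on $(-\infty,\max I_2]$ the function $G(t,\cdot)$ first rises from $0$ and then falls, and that $G(t,\Gamma_0(t))>0$.

Define $H$ by
\[
H(t,F(t,y))=M(t,y)+G(t,y),\qquad y>\Lambda_t.
\]
Put $H(t,r)=0$ for $r\le L_t$, and extend $H(t,\cdot)$ continuously by a constant to $r\ge1$. Since $0\le\partial_y(M+G)\le bp$, the function $H(t,\cdot)$ is non-decreasing and $b$-Lipschitz.

\medskip
\underline{Step 2}: We set up a discretely monitored system. Divide each phase $[t_j,t_{j+1}]$ into at most $C/h$ steps of length at most $h$. Let $Z^*=Z$ up to time $s$, and declare the banks with $\tau\le s$ \emph{closed}. At each grid time $u_i$, we close all open banks at or below a level $y_i$. At $t_j$ this level is $\Lambda_{t_j}$, and the other levels are chosen in Step 4. Between grid times we use Lemma \ref{lem:rank}, with $O$ the event that the bank is open.

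Let $F^*(t,y)$ be the probability that the bank is closed or $Z^*_t\le y$, and let $\ell_i=F^*(u_i,y_i)$ be the closed mass. Our aim is to choose non-decreasing levels with
\begin{equation}\label{eq:I1}
\alpha\ell_i\le y_i\le\Lambda_{u_i}.
\end{equation}

Define $w^*$ as follows. We always require $\partial_yw^*=y/\alpha-F^*$. At the start of a phase, $w^*(t_j,\Lambda_{t_j})=0$. At any other grid time, $w^*$ is unchanged on $[y_i,\infty)$. For $t\in[u_i,u_{i+1})$,
\begin{equation}\label{eq:wstar}
w^*(t,y)=w^*(u_i,y)-\E\big[(y-Z^*_t)^+-(y-Z^*_{u_i})^+;\ O\big].
\end{equation}
If \eqref{eq:I1} holds, then $H(t,\ell_i)=0$, and so $\partial_tw^*=H(t,F^*)-\frac12\partial_yF^*$ on this step.

Put $z=w^*-w$ and $\tilde F=y/\alpha-q$. Then $\partial_yz=\tilde F-F^*$, and $H(t,\tilde F)=M+G$ for all $y\in\R$. With \eqref{eq:w} we obtain, on each step,
\begin{equation}\label{eq:z}
\partial_tz=\tfrac12\partial_{yy}z-\tilde\beta\,\partial_yz+G-\frac1{2\alpha}\one_{\cD^c},\qquad\tilde\beta=\frac{H(t,\tilde F)-H(t,F^*)}{\tilde F-F^*}\in[0,b].
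\end{equation}
Here $\tilde\beta=\hat\beta$ where the denominator vanishes. We also have $|\partial_tz|+|\partial_{yy}z|\le C$.

We need one more observation. Let $t'\in[u_i,u_{i+1}]$, with left limits understood at $u_{i+1}$. Then
\begin{equation}\label{eq:tangent}
\alpha F^*(t',y')\le y'\le\Lambda_{t'}\quad\Longrightarrow\quad w^*(t,y')\le w^*(t',y')\ \text{ for }t\in[t',u_{i+1}].
\end{equation}
Indeed, $r=F^*(t',y')\le L_{t'}$ satisfies $H(t,r)=0$ for $t\ge t'$. So $V=y^2/(2\alpha)-w^*-ry$ solves $\partial_tV=\frac12\partial_{yy}V-a'\partial_yV$ with $0\le a'\le b$. The function $V(t',\cdot)$ is convex with a minimum at $y'$. The maximum principle gives $V\ge V(t',y')$, which proves \eqref{eq:tangent}.

\medskip
\underline{Step 3}: We state the induction and derive estimates. Fix a phase $j$, number its grid from $u_0=t_j$, and read all quantities at $t_{j+1}$ as left limits. Assume that \eqref{eq:I1} holds at $t_j$ and that, on $[\Lambda_{t_j},\infty)$,
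\begin{equation}\label{eq:start}
z(t_0,\cdot)=0\ \text{ if }j=0,\qquad|z(t_j,\cdot)|\le C\eps\ \text{ and }\ z(t_j,\cdot)/\eps\to f_j\text{ in }C^1_{\mathrm{loc}}\ \text{ if }j\ge1.
\end{equation}
This is true for $j=0$. Let
\[
K(t)=\min_{t_j\le u\le t}z(u,\Lambda_u)\le0.
\]
We show by induction that \eqref{eq:I1} and the following statements hold at all grid times $u_i<t_{j+1}$:
\begin{gather}
w^*(u_i,y_i)=K(u_i),\qquad z(u_i,\cdot)\ge K(u_i)\ \text{ on }[\Lambda_{u_i},\Gamma_j(u_i)],\label{eq:I2}\\
K(u_m)-K(u_{m+1})\le3\sqrt h\,(\ell_{m+1}-\ell_m)^{3/4}+bC_0h\,(\Lambda_{u_{m+1}}-\Lambda_{u_m}),\qquad m<i.\label{eq:I3}
\end{gather}
For $i=0$, they follow from \eqref{eq:start} and Lemma \ref{lem:linear}(c). Assume them up to index $i$. Then the system is defined up to $u_{i+1}$. In the rest of this step, $t\le u_{i+1}$ and $(t,y)\in\cD$.

Summing \eqref{eq:I3} with H\"older's inequality gives $K(u_i)\ge-Ch^{1/4}$. For small $h$ we have $\Lambda_{u_{i+1}}\le\Gamma_j(u_i)$. So \eqref{eq:I2} and $|\partial_tz|\le C$ give
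\begin{equation}\label{eq:K}
K(u_{i+1})\ge K(u_i)-Ch\ge-C\eps^{5/4}.
\end{equation}

Let $Y$ be the backward diffusion from $(t,y)$ with coefficient $\tilde\beta$, without killing. Let $\sigma$ be the time at which it first reaches $\Lambda$, with $\sigma=-\infty$ if this does not happen in $[t_j,t]$. Let $\sigma^*$ be the time at which it first reaches the staircase equal to $y_m$ on $[u_m,u_{m+1})$, with $\sigma^*=t_j$ if this does not happen. Above the staircase, $z$ is continuous. On it, $z=w^*\le0$ by \eqref{eq:tangent} and \eqref{eq:I2}. Hence
\begin{equation}\label{eq:Xi}
z(\sigma^*,Y_{\sigma^*})^++\int_{\sigma^*}^t|G(u,Y_u)|\,du\le C\eps\,\one\{\sigma^*\le t_j+2\eps\}.
\end{equation}
Let $\Theta$ be the time that $Y$ spends in $\cD^c$ during $[\sigma^*,t]$. Applying the It\^o--Krylov formula to \eqref{eq:z}, first down to $\sigma^*$ and then down to $\sigma\vee t_j$, gives
\begin{align}
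z(t,y)&=\E\Big[z(\sigma^*,Y_{\sigma^*})+\int_{\sigma^*}^tG(u,Y_u)\,du\Big]-\frac{\E\Theta}{2\alpha},\label{eq:rep1}\\
z(t,y)&=\underline z(t,y)+\E[z(\sigma,\Lambda_\sigma);\ \sigma\ge t_j]\ \ge\ \underline z(t,y)+K(t),\label{eq:rep2}
\end{align}
where
\[
\underline z(t,\cdot)=\cP^{\tilde\beta}_{t_j,t}[z(t_j,\cdot)]+\int_{t_j}^t\cP^{\tilde\beta}_{u,t}[G(u,\cdot)]\,du.
\]
By \eqref{eq:K}--\eqref{eq:rep2}, $|z|\le C\eps$ in $\cD$. Since $|\partial_{yy}z|\le C$, interpolation gives $|F-F^*|=|\partial_yz|\le C\sqrt\eps$ there.

For $t\notin\cT$, the function $H(t,\cdot)$ does not depend on $\eps$. For almost every $y>\Lambda_t$ it is differentiable at $F(t,y)$ with derivative $\hat\beta(t,y)$, because $p>0$. Therefore $|\tilde\beta-\hat\beta|\le\omega_\eps$ in $\cD$, for functions $\omega_\eps\le b$ that do not depend on $h$ or $i$ and tend to $0$ almost everywhere. By Girsanov's theorem, Pinsker's inequality and (F3), the killed diffusions with coefficients $\tilde\beta$ and $\hat\beta$ are at total variation distance $o(1)$, uniformly over bounded sets of starting points. Consequently, uniformly for bounded $y$,
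\begin{equation}\label{eq:lin}
\underline z(t,y)=\big|\cT\cap[s,t]\big|\,\big(\cP_{t_j,t}f_j(y)+o(1)\big).
\end{equation}
For $j\ge1$ this follows from \eqref{eq:start}. For $j=0$ we use that $G(u,\cdot)=f_0+o(1)=\cP_{s,u}f_0+o(1)$ uniformly for $u\in\cT$, since $f_0$ is Lipschitz and vanishes near $\Lambda_s$.

By \eqref{eq:lin} and Lemma \ref{lem:linear}(b), $\underline z\ge0$ on the curve $\Gamma_j$ when $\eps$ is small. Between $\Lambda$ and $\Gamma_j$, both $G$ and $z(t_j,\cdot)$ are non-negative. The strong Markov property then gives $\underline z\ge0$ in this whole strip. With \eqref{eq:rep2}, we conclude that
\begin{equation}\label{eq:strip}
z(t,y)\ge K(t),\qquad\Lambda_t\le y\le\Gamma_j(t),\quad t\le u_{i+1}.
\end{equation}
In particular, if $z(t,\Lambda_t)=K(t)$, then $\partial_yz(t,\Lambda_t)\ge0$, that is, $\alpha F^*(t,\Lambda_t)\le\Lambda_t$.

\medskip
\underline{Step 4}: We choose the next level when $u_{i+1}<t_{j+1}$. If $K(u_{i+1})=K(u_i)$, put $(t',y')=(u_i,y_i)$. Otherwise, choose $t'\in(u_i,u_{i+1}]$ with $z(t',\Lambda_{t'})=K(u_{i+1})$ and put $y'=\Lambda_{t'}$. In both cases \eqref{eq:tangent} applies and gives $w^*(u_{i+1},y')\le K(u_{i+1})$.

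Let $y_{i+1}$ be the largest $y\in[y',\Lambda_{u_{i+1}}]$ with $w^*(u_{i+1},y)\le K(u_{i+1})$. By the definition of $K$, equality holds at $y_{i+1}$. Moreover, $\partial_yw^*(u_{i+1},y_{i+1})\ge0$. This follows from maximality if $y_{i+1}<\Lambda_{u_{i+1}}$, and from \eqref{eq:strip} otherwise. Together with \eqref{eq:strip}, this proves \eqref{eq:I1} and \eqref{eq:I2} at $u_{i+1}$.

It remains to prove \eqref{eq:I3} for $m=i$ when $K(u_{i+1})<K(u_i)$. By \eqref{eq:I2},
\[
K(u_i)-K(u_{i+1})\le\big[w^*(u_i,y')-w^*(t',y')\big]+\big[w(t',y')-w(u_i,y')\big].
\]
By \eqref{eq:w}, the second bracket is at most $\int_{u_i}^{t'}M(u,y')\,du\le bC_0h(\Lambda_{u_{i+1}}-\Lambda_{u_i})$. Let $O'=O\cap\{Z^*_{t'}\le y'\}$. By \eqref{eq:wstar} and non-negativity of the drift, the first bracket is at most
\[
\E\big[|B_{t'}-B_{u_i}|;\ O'\big]\le3^{1/4}\sqrt h\,\pp(O')^{3/4}.
\]
Given $O'$, we have $Z^*_{u_{i+1}}\le y'\le y_{i+1}$ with probability at least $\Phi(-b\sqrt h)\ge1/3$. So $\pp(O')\le3(\ell_{i+1}-\ell_i)$, and \eqref{eq:I3} follows. This completes the induction within the phase. The estimates of Step 3 thus hold up to $t_{j+1}$.

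\medskip
\underline{Step 5}: We pass the systemic event at $t_{j+1}$, for $j<k$. Fix $t=t_{j+1}$ and $y>\Lambda_{t-}$. We claim that the expectation in \eqref{eq:rep2} is $o(\eps)$. The lower bound is \eqref{eq:K}. By \eqref{eq:Xi} and the It\^o--Krylov formula between $\sigma$ and $\sigma^*$, an upper bound is
\[
C\eps\,\pp(\sigma\ge t_j,\ \sigma^*\le t_j+2\eps).
\]
By \eqref{eq:rep1}, $\E\Theta\le C\eps$, so $\pp(\Theta>\sqrt\eps)=o(1)$. On the rest of the event, $Y$ reaches $\Lambda$ but spends at most $\sqrt\eps+2\eps$ units of time in $\cD^c$ during $[t_j,t]$. As $\eps\downarrow0$, these sets of paths decrease to a subset of $\{\min_{[t_j,t]}(Y-\Lambda)=0\}$.

This last set is null for Brownian motion. Indeed, for rational $v<t$, the minimum over $[t_j,v]$ is the sum of the Gaussian variable $Y_v$ and an independent variable. The density of the law of $Y$ with respect to Wiener measure is bounded in $L^2$, uniformly in $\eps$ and $h$. The claim follows.

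With \eqref{eq:lin}, we obtain $z(t-,y)/\eps\to\cP_{t_j,t}f_j(y)$. Near time $t$, the function $z/\eps$ is a bounded solution of the homogeneous equation in $\cD$. By interior estimates, the convergence therefore holds in $C^1_{\mathrm{loc}}((\Lambda_{t-},\infty))$.

Now let $\Lambda_t$ denote the value after the jump. By Lemma \ref{lem:linear}(c), $\partial_yz(t-,\Lambda_t)>0$ for small $\eps$. Since $q(t-,\Lambda_t)=0$, this says that $\alpha F^*(t-,\Lambda_t)<\Lambda_t$, which is \eqref{eq:I1} at $t_{j+1}$. Finally,
\[
z(t,y)=z(t-,y)-z(t-,\Lambda_t),\qquad y\ge\Lambda_t.
\]
By \eqref{eq:reset}, this gives \eqref{eq:start} for the next phase. As there are finitely many phases, we can fix $\eps>0$ such that \eqref{eq:I1} holds at all grid times in $[s,T)$, for every $h\le\eps^5$.

\medskip
\underline{Step 6}: We let $h\to0$. The drift $\beta^h$ of $Z^*$ equals $\beta$ before $s$. For almost all $t>s$,
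\begin{equation}\label{eq:spend}
\E\beta^h_t=H(t,1)\le\E\beta_t+G(t,\infty).
\end{equation}
Let $\ell^h=L$ on $[0,s)$ and $\ell^h=\ell_i$ on $[u_i,u_{i+1})$. This function is non-decreasing. Call a time \emph{monitored} if it lies in $[0,s]$ or on the grid. By \eqref{eq:I1},
\begin{equation}\label{eq:monitor}
\pp\big(Z^*_u\le\alpha\ell^h_u\text{ for some monitored }u\le t\big)\le\ell^h_t\le L_t,\qquad t<T.
\end{equation}
We use Helly's theorem, (F2) and the Skorokhod representation theorem. Along a subsequence, $\ell^h$ converges to a c\`adl\`ag function $\ell\le L$ at its continuity points, and $Z^*$ converges uniformly and almost surely to the process $Z'$ of a strategy $\beta'$.

Let $\tau'=\inf\{u:Z'_u\le\alpha\ell_u\}$, and let $t<t'<T$ with $\ell$ continuous at $t'$. Almost surely, $Z'$ takes values below $Z'_{\tau'}$ immediately after $\tau'$ \cite[Lemma A.1]{CRR}. On $\{\tau'\le t\}$, we therefore have $Z'<\alpha\ell_{\tau'}$ on some open subinterval of $(\tau',t')$. So the event in \eqref{eq:monitor}, taken at time $t'$, occurs for all small $h$. Fatou's lemma gives $\pp(\tau'\le t)\le\ell_{t'}$. Letting $t'\downarrow t$ and applying (F1), we obtain
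\[
\Lambda(\beta')\le\alpha\ell\le\Lambda(\beta)\quad\text{on }[0,T).
\]
The spending rate in \eqref{eq:spend} does not depend on $h$ and passes to the limit. By \eqref{eq:G}, $\beta'$ dominates $\beta$ and has a strictly smaller cost. \qed

\end{document}
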